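# Universal Optimality for Arbitrary Loss Functions: A Converse to the Optimality of the Geometric Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differentially private mechanism is universally optimal for a loss function if it minimises the expected loss under every prior. Ghosh, Roughgarden and Sundararajan proved that the Geometric mechanism has this property for counting queries and monotone losses. Fernandes, McIver, Palamidessi and Ding posed the problem for arbitrary metrics and arbitrary losses, and found further examples in every finite metric space.

We prove a converse to the first result. Fix any query with finitely many answers and any loss with finitely many actions. For all sufficiently small $\varepsilon$, if a universally optimal mechanism exists, then adding geometric noise to a single integer statistic of sensitivity one is universally optimal. The statistic is a common Kantorovich potential of the consumer's ties.

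The existence of such a potential gives a dichotomy on every finite metric space. The least achievable worst-case regret is $O(\varepsilon^2)$ if there is a potential, and $\Theta(\varepsilon)$ otherwise. For tree metrics, for local differential privacy, and for yes/no decisions about any query, a potential exists exactly when universally optimal mechanisms exist at every $\varepsilon$. In particular, we determine all finite losses for which the Geometric mechanism is universally optimal at every privacy level.

## I. Introduction

The designer of a privacy mechanism rarely knows what its consumers already believe. It is therefore valuable to have one mechanism that is best under every prior. Such a mechanism exists for counting queries and monotone losses [2]. For most other queries, none exists even for the task of guessing the true answer [3].

These results concern particular losses. Fernandes et al. [1] proposed studying all losses, within metric differential privacy [4].

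**Definition 1 (Privacy type).** Let $(\mathcal X,d)$ be a finite metric space. The type $\mathcal T_\varepsilon$ consists of the channels $M$ with $M_{x,y}\le e^{\varepsilon d(x,x')}M_{x',y}$ for all secrets $x,x'$ and outputs $y$.

We call $d$ a *graph metric* if it is the shortest-path metric of a connected unweighted graph on $\mathcal X$. This covers standard differential privacy. The graph may be the constraint graph of a query, the adjacency graph of the databases themselves, or the complete graph of the local model.

Fernandes et al. showed that every type contains a mechanism that is universally optimal for some non-trivial loss. Two questions remain. Which losses admit such a mechanism? And can an unusual loss, on an unusual query, require a new kind of mechanism? At high privacy we answer the second question negatively for every graph metric, and we identify the condition that governs the first.

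### A. Contributions

1. **Rigidity (Thm. 3).** On every graph metric, for every finite loss and small $\varepsilon$, any universally optimal mechanism can be replaced by geometric noise added to one statistic $f$ of sensitivity one. This is our main result. It assumes no monotonicity or symmetry, and no order on secrets or actions.
2. **A dichotomy (Thm. 2).** On every finite metric, an optimal transport condition that we call *alignment* decides whether the regret is $O(\varepsilon^2)$ or $\Theta(\varepsilon)$.
3. **Exact classifications (Thm. 4).** Alignment is equivalent to the existence of universally optimal mechanisms at every $\varepsilon$ for weighted trees, for the discrete metric, and for two-action losses on any graph.
4. **The utility set of the Geometric mechanism (Cor. 5).** We characterise the finite losses for which it is universally optimal at every $\varepsilon$. They include the non-monotone loss $\ell_{\rm nib}$, as suggested on numerical evidence in [1].

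### B. Related Work

The theorem of Ghosh et al. [2] has been extended to minimax consumers [6] and to continuous inputs [7]. Schmutte and Yoder [5] extended it to monotone decision problems with ordered actions, including supermodular and single-crossing payoffs. These are sufficient conditions on a line. Our condition is also necessary there, and it is defined on any metric.

Brenner and Nissim [3] proved impossibility for constraint graphs with a cycle and, at high privacy, for trees with a vertex of degree at least three. Their argument uses particular consumers. Fernandes et al. [1] treated all strictly monotone losses on the discrete metric. We use their view of mechanisms as decompositions in a convex set, and their idea of restricting a mechanism to a subset of the secrets.

Kairouz et al. [8] showed that binary mechanisms are optimal at high privacy for several problems in the local model, where the mechanism may depend on the input distributions. Optimal private tests on a line are constructed in [9], and undominated binary mechanisms on graphs in [10].

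Our proofs borrow three classical devices: the Lovász extension [12], Aumann–Shapley averaging of a gradient [13], and the Möbius expansion used to prove the Hammersley–Clifford theorem [14].

### C. Organisation of the Paper

§II fixes notation and §III defines alignment. §IV states the results and outlines the main argument. §V gives examples, including three that show which hypotheses are needed. The appendix contains the proofs.

## II. Privacy mechanisms and Bayesian consumers

Products, quotients and exponentials of vectors in $\mathbb R^{\mathcal X}$ are taken coordinatewise. We write $\Omega=(0,\infty)^{\mathcal X}$, $n=|\mathcal X|\ge2$, $\alpha=e^{-\varepsilon}$ and $\beta=e^{\varepsilon}$. The diameter of $\mathcal X$ is $\Delta$.

### A. Mechanisms as lists of columns

A mechanism in $\mathcal T_\varepsilon$ is a list of non-zero columns that sum to $\mathbf 1$ and lie in the cone
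$$C_\varepsilon=\{h\ge0:\ h_x\le e^{\varepsilon d(x,x')}h_{x'}\text{ for all }x,x'\}.$$
Finite lists suffice. The cone is polyhedral, so every mechanism is a post-processing of one whose columns lie on its finitely many extreme rays (see [1]).

Two mechanisms *agree on* $K\subseteq\mathcal X$ if they have the same columns after we delete the rows outside $K$ and add together proportional columns. Agreement passes to subsets of $K$.

Let $f:\mathcal X\to\mathbb Z$ be 1-Lipschitz. The mechanism $G_f$ outputs $f(x)+Z$, clipped to $[\min f,\max f]$, where $\Pr[Z=z]\propto\alpha^{|z|}$. Its columns are positive multiples of the *tents*
$$g_t(x)=\alpha^{|f(x)-t|},\qquad t\in\mathbb Z,\quad \min f\le t\le\max f.$$
For $\mathcal X=\{0,\dots,n-1\}$ and $f(x)=x$, this is the Geometric mechanism.

### B. Loss, universal optimality and regret

A loss $\ell$ is a finite family of vectors $\ell_w\in\mathbb R^{\mathcal X}$, one for each action $w$. Put
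$$U(v)=\min_w\langle\ell_w,v\rangle,\qquad U[\pi,M]=\sum_{h\in M}U(\pi h).$$
The second quantity is the expected loss of a consumer with prior $\pi$ who acts optimally after seeing the output of $M$.

**Definition 2.** The *regret* of $M\in\mathcal T_\varepsilon$ is the supremum of $U[\pi,M]-U[\pi,M']$ over priors $\pi$ and mechanisms $M'\in\mathcal T_\varepsilon$. A mechanism with regret zero is *universally $\ell$-optimal*. We write $R_\ell(\varepsilon)$ for the infimum of the regret over $\mathcal T_\varepsilon$.

## III. Characterising loss functions by their ties

### A. Walls and potentials

For $v\in\Omega$, let $Q(v)$ be the convex hull of the vectors $\ell_w$ that attain $U(v)$. Near $v$, the function $U$ equals $\min_{q\in Q(v)}\langle q,\cdot\rangle$.

Suppose that $Q(v)$ is a segment with distinct endpoints $\ell_w,\ell_{w'}$. The set $\Gamma\subseteq\Omega$ of all points with this same segment is a *wall*, and its *normal* is $a=\ell_w-\ell_{w'}$. A wall is a convex cone that is relatively open in $a^\perp$. There are finitely many walls.

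For $v\in\Gamma$ we call $\mu=av$ a *tie*. It is a non-zero signed measure of total mass zero. It records which secrets favour each action when the consumer is indifferent between the two. Its Kantorovich norm is
$$\|\mu\|=\max\{\langle\mu,\varphi\rangle:\ \varphi\text{ is 1-Lipschitz}\}.$$

**Definition 3 (Alignment).** A *potential* for $\ell$ is a 1-Lipschitz function $f$ such that $|\langle\mu,f\rangle|=\|\mu\|$ for every tie $\mu$. The loss is *aligned* if it has a potential.

This definition involves neither $\varepsilon$ nor any mechanism.

Fix a potential $f$. Since walls are connected, we can choose the sign of each normal so that $\langle av,f\rangle=\|av\|$ on the whole wall, and hence on its closure. We always make this choice.

Write $x\preceq y$ if $f(y)-f(x)=d(x,y)$. Kantorovich–Rubinstein duality [15] identifies $\|\mu\|$ with the cost of transporting $\mu^-$ to $\mu^+$. Consequently
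$$\langle\mu,f\rangle=\|\mu\|\iff \mu\in\operatorname{cone}\{\delta_y-\delta_x:\ x\preceq y\}.\tag{1}$$

Call $p\in\mathbb R^{\mathcal X}$ *increasing* if $x\preceq y$ implies $p_x\le p_y$. By (1), $\langle\mu,p\rangle\ge0$ for every tie $\mu$ and every increasing $p$. If $\varphi$ is 1-Lipschitz, then $f+\varphi$ and $f-\varphi$ are increasing.

On a graph metric, $\lfloor f\rfloor$ is 1-Lipschitz and preserves every relation $x\preceq y$. So an aligned loss on a graph has an integer potential.

### B. The curvature of an aligned loss

The gradient of $U$ is piecewise constant and jumps by $\pm a$ across a wall. In the sense of distributions on $\Omega$, therefore,
$$\partial_x\partial_yU=-\sum_\Gamma a_xa_y\,\nu_\Gamma.\tag{2}$$
Here $a$ is the normal of $\Gamma$, and $\nu_\Gamma$ is surface measure on $\Gamma$ divided by the Euclidean length of $a$.

It is convenient to smooth $U$. For a prior $\pi\in\Omega$, put
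$$u(h)=\mathbb E\,U(\pi\xi h),$$
where $\xi$ has a smooth density supported in $[1-\eta,1+\eta]^{\mathcal X}$ and $\eta\le1/2$. The function $u$ is smooth on $\Omega$, concave and homogeneous of degree one. It is Lipschitz in the supremum norm with constant $2\max|\ell|$.

**Lemma 1.** *If $p$ and $q$ are increasing, then $D^2u(h)[hp,hq]\le0$ for all $h\in\Omega$.*

*Proof.* Let $\kappa$ be the density of $\pi\xi h$. By (2) and the chain rule,
$$D^2u(h)[hp,hq]=-\sum_\Gamma\int_\Gamma\langle av,p\rangle\langle av,q\rangle\,\kappa(v)\,d\nu_\Gamma(v).$$
Both inner products are non-negative. ∎

To compare two fixed mechanisms, it suffices to compare their sums $\sum_h u(h)$ uniformly in $\eta$ and $\pi\in\Omega$. We can then let $\eta\to0$ and extend to all priors by continuity.

## IV. Universal optimality for arbitrary losses

### A. Impossibility and near-optimality

**Theorem 2 (Dichotomy).** *For every finite metric space and every loss $\ell$, as $\varepsilon\to0$,*
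$$R_\ell(\varepsilon)=\begin{cases}O(\varepsilon^2)&\text{if $\ell$ is aligned,}\\ \Theta(\varepsilon)&\text{otherwise.}\end{cases}$$
*In the aligned case, a mechanism with two outputs achieves the bound.*

No mechanism reduces a consumer's loss by more than $O(\varepsilon)$. Thus, without alignment, every mechanism forfeits a constant fraction of the attainable benefit under some prior.

### B. Rigidity

**Theorem 3 (Rigidity).** *For every graph metric and every loss $\ell$, there is $\varepsilon_0>0$ with the following property. If $0<\varepsilon<\varepsilon_0$ and $\mathcal T_\varepsilon$ contains a universally $\ell$-optimal mechanism, then $\ell$ is aligned, and $G_f$ is universally $\ell$-optimal for every integer potential $f$.*

The conclusion is exact optimality, under every prior. The proof has three steps.

First, each wall determines a connected subgraph, its *hull*, along which its ties are transported. Priors close to the wall force any universally optimal $M$ to agree with $G_f$ on the hull.

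Second, we examine the places where walls meet. Either they cross without interacting, or a single hull contains the supports of all their normals. This lets us write $U$ as a sum of terms, each depending on a set of secrets whose pairs and triples all lie in hulls.

Third, agreement with $G_f$ on the pairs and triples of a set implies agreement on the whole set. Hence $M$ and $G_f$ give the same value to every term.

### C. Exact existence results

**Theorem 4 (Classification).** *Suppose that one of the following holds:*

*(a) $d$ is the path metric of a tree on $\mathcal X$ with positive edge lengths;*

*(b) $d$ is the discrete metric;*

*(c) $d$ is a graph metric and $\ell$ has two actions.*

*If $\ell$ is aligned, a universally $\ell$-optimal mechanism exists for every $\varepsilon>0$. Otherwise none exists for any sufficiently small $\varepsilon$.*

**Corollary 5 (Utility set of the Geometric mechanism).** *On $\{0,\dots,n-1\}$ with the usual distance, the Geometric mechanism is universally $\ell$-optimal for every $\varepsilon$ if and only if, for each tie $\mu$, the partial sums $\sum_{x\le j}\mu_x$ do not take both signs.*

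Alignment has an explicit form in each case of Thm. 4.

**Proposition 6.**

*(a) On a tree, alignment does not depend on the edge lengths. It can be decided in polynomial time from a rational loss matrix.*

*(b) On the discrete metric, $\ell$ is aligned exactly when there is a partition $\mathcal X=A\sqcup B$ such that each wall normal is, up to sign, non-positive on $A$ and non-negative on $B$.*

*(c) For two actions, let $A$ and $B$ be the sets of secrets that strictly favour the first and the second action. Then $\ell$ is aligned exactly when*
$$d(x,y)+d(x',y')=d(x,y')+d(x',y)\quad\text{for all }x,x'\in A,\ y,y'\in B.\tag{3}$$

## V. Examples of privacy types and their optimal mechanisms

### A. Counting queries

Suppose that each difference $\ell_w-\ell_{w'}$ changes sign at most once along the line. Every tie then changes sign once and has total mass zero, so Cor. 5 applies. This recovers the theorem of [2].

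It also covers $\ell_{\rm nib}$, whose loss vectors are $\ell_w=\delta_w$. So the Geometric mechanism is universally $\ell_{\rm nib}$-optimal. It is shown in [1] that any such mechanism attains the additive capacity of its type.

Other questions need other statistics. Take $0<k<n-1$. The question "is the count equal to $k$?" has potential $f(x)=|x-k|$, and $G_f$ is universally optimal for it at every $\varepsilon$. The same question fails the criterion of Cor. 5.

Now take $0<k<n-2$. The question "is the count $k$ or $k+1$?" violates (3). At high privacy it has no universally optimal mechanism, although the query is a count.

### B. Grids, the discrete metric and the Hamming cube

For the guessing loss $\ell_{\rm bin}$ and for $\ell_{\rm nib}$, the ties are the multiples of $\delta_y-\delta_x$, over all pairs. A potential is therefore an isometric embedding into $\mathbb R$. On every space without such an embedding, both losses have regret $\Theta(\varepsilon)$. This includes planar grids, cubes of dimension at least two, and the discrete metric on at least three points.

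On the Hamming cube, consider $U(v)=\sum\min(v_x,v_y)$, summed over the edges $xy$. Randomising each bit independently is universally optimal, since it restricts to optimal randomised response on each edge. Geometric noise on the Hamming weight is universally optimal for the same reason. The two channels differ, which is why Thm. 3 asserts equality of utility only.

### C. The role of the hypotheses

*Small $\varepsilon$ is needed in Thm. 3.* Take the star with centre $c$ and leaves $1,2,3$. Let $U(v)=\sum_{i<j}\min(v_i,v_j)$, summed over pairs of leaves. For $\alpha<1/2$, the tight-constraints mechanism of [11] has columns
$$\frac{\alpha^{d(\cdot,i)}}{1+\alpha}\quad(i=1,2,3),\qquad\frac{(1-2\alpha)\,\alpha^{d(\cdot,c)}}{1+\alpha}.$$
It restricts to the Geometric mechanism on each leaf-to-leaf path, so it is universally optimal. However, any integer 1-Lipschitz $f$ differs by at most one on some pair of leaves. Under the uniform prior on that pair, $G_f$ loses at least $\alpha/(1+\alpha)$, whereas this mechanism loses $\alpha/2$.

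*Finitely many actions are needed in Thm. 3.* On $\{0,1\}^2$, allow every action $w\in\mathbb R^4$ with $\sum_xw_x=0$, and put $\ell_w=e^w/4$. Then $U(v)=(\prod_xv_x)^{1/4}$, so $U[\pi,M]=U(\pi)\sum_hU(h)$. Any minimiser of the last sum is universally optimal.

Independent randomised response gives the sum $4\alpha/(1+\alpha)^2$. If $f$ takes at most two values, $G_f$ gives at least $2\sqrt\alpha/(1+\alpha)$, which is larger. If $f$ takes three values, $G_f$ exceeds randomised response by $\sqrt\alpha(1-\alpha)(1-\sqrt\alpha)^2/(1+\alpha)^2$. So no $G_f$ is universally optimal, at any $\varepsilon$.

*The bound $O(\varepsilon^2)$ in Thm. 2 cannot be replaced by zero.* Let $A=\{-1,0\}$ and $B=\{3,4\}$. Use the usual distances between $A$ and $B$, and distance $3$ within each. Guessing the side is an aligned loss, with $f(x)=x$.

Under the uniform prior on $x\in A$ and $y\in B$, the loss is at least $1/(1+e^{\varepsilon d(x,y)})$. Equality holds exactly when every column has $h_y/h_x=e^{\pm\varepsilon d(x,y)}$. For small $\varepsilon$ it is attained by randomised response on the pair, with the other two rows set to $(\frac12,\frac12)$.

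A universally optimal mechanism must therefore have these ratios on all four pairs. The distances around the cycle are $3,4,5,4$, which forces the four signs to agree. Every column is then proportional to $e^{\varepsilon f}$ or $e^{-\varepsilon f}$. By strict convexity, such columns cannot sum to one at four distinct values of $f$.

## VI. Conclusion

At high privacy, no query and no finite loss requires a universally optimal mechanism other than geometric noise on one statistic. That statistic is read from the consumer's ties.

Two limitations remain. Our threshold $\varepsilon_0$ depends on the loss as well as the graph. Also, outside the cases of Thm. 4, we do not determine whether alignment alone guarantees exact universal optimality on a graph. In those cases Thm. 3 reduces the existence question at high privacy to the single candidate $G_f$.

## Appendix

### A. Results supporting §IV-A

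**Proof of Thm. 2.** Take $\varepsilon\le1$. Constants in $O(\cdot)$ depend only on $\Delta$ and $\max|\ell|$.

Fix a secret $x_0$. Let $\mathrm{Lip}$ be the compact set of 1-Lipschitz functions that vanish at $x_0$. Every column has the form $h_{x_0}e^{\varepsilon\varphi}$ with $\varphi\in\mathrm{Lip}$. A mechanism thus defines a probability measure $\rho$ on $\mathrm{Lip}$ with
$$\int e^{\varepsilon\varphi}d\rho=\mathbf 1,\qquad U[\pi,M]=\int U(\pi e^{\varepsilon\varphi})\,d\rho.$$
It follows that $\int\varphi\,d\rho=O(\varepsilon)$ and $U[\pi,M]=U(\pi)+O(\varepsilon)$. In particular, $R_\ell(\varepsilon)=O(\varepsilon)$.

For $\varphi\in\mathrm{Lip}$, let $T_\varphi$ have the two columns $(\mathbf 1\pm\varepsilon'\varphi)/2$, where $\varepsilon'=\varepsilon/(1+\varepsilon\Delta)$. The functions $\log(1\pm\varepsilon's)$ are $\varepsilon$-Lipschitz on $[-\Delta,\Delta]$, so $T_\varphi\in\mathcal T_\varepsilon$. Its columns equal $e^{\pm\varepsilon\varphi}/2+O(\varepsilon^2)$.

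*Small regret implies alignment.* Suppose that $\varepsilon_k\to0$ and that $M_k\in\mathcal T_{\varepsilon_k}$ has regret $o(\varepsilon_k)$. Pass to a subsequence along which the measures $\rho_k$ converge weakly to some $\rho$.

Let $v$ be a prior on a wall, let $\mu$ be its tie, and let $b$ be the midpoint of $Q(v)$. For small $\varepsilon$, every $h\in C_\varepsilon$ satisfies
$$U(vh)=\langle b,vh\rangle-\tfrac12|\langle\mu,h\rangle|.$$
Since $\mu$ has mass zero,
$$U[v,M_k]=\langle b,v\rangle-\frac{\varepsilon_k}2\int|\langle\mu,\varphi\rangle|\,d\rho_k+O(\varepsilon_k^2).$$
If $\varphi$ attains $\|\mu\|$, then $T_\varphi$ has loss $\langle b,v\rangle-\varepsilon_k\|\mu\|/2+O(\varepsilon_k^2)$. The regret assumption therefore gives $\int|\langle\mu,\varphi\rangle|\,d\rho\ge\|\mu\|$.

The integrand is continuous and at most $\|\mu\|$, so it equals $\|\mu\|$ throughout the support of $\rho$. The tie was arbitrary up to scaling. Hence
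$$\text{every function in the support of $\rho$ is a potential.}\tag{4}$$
For a loss that is not aligned, this proves $\liminf_{\varepsilon\to0}R_\ell(\varepsilon)/\varepsilon>0$.

*Alignment implies small regret.* Let $f\in\mathrm{Lip}$ be a potential, and put $\Phi(\psi)=u(e^{\varepsilon\psi})$. For $\varphi\in\mathrm{Lip}$, the vectors $p=f+\varphi$ and $q=f-\varphi$ are increasing. With $h=e^{\varepsilon\psi}$ and $\psi\in\mathrm{Lip}$, Lem. 1 gives
$$D^2\Phi(\psi)[p,q]=\varepsilon^2\big(D^2u(h)[hp,hq]+Du(h)[hpq]\big)\le O(\varepsilon^2).$$

Define the linear functional $\Lambda=\int_0^1D\Phi(-f+2sf)\,ds$. It has norm $O(\varepsilon)$, and $2\Lambda(f)=\Phi(f)-\Phi(-f)$. Since $-f+2sf=(-f+sp)+sq$, the bound above yields
$$\Phi(\varphi)-\Phi(-f)=\int_0^1D\Phi(-f+sp)[p]\,ds\ \ge\ \Lambda(p)-O(\varepsilon^2).$$
Equivalently,
$$\Phi(\varphi)\ge\tfrac12\big(\Phi(f)+\Phi(-f)\big)+\Lambda(\varphi)-O(\varepsilon^2).$$

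Integrate this against the measure $\rho$ of any mechanism. The linear term contributes $O(\varepsilon^2)$. The first term on the right equals $\sum_{h\in T_f}u(h)+O(\varepsilon^2)$. All bounds are uniform in $\pi$ and $\eta$, so $T_f$ has regret $O(\varepsilon^2)$. ∎

### B. Results supporting §IV-B

If $\ell$ is not aligned, Thm. 3 follows from Thm. 2. If there are no walls, $U$ is linear and every mechanism is optimal. We may therefore assume that there are walls, and fix an integer potential $f$.

An *up-edge* is an edge $e=(e^-,e^+)$ with $f(e^+)=f(e^-)+1$. Its *level* is $f(e^-)$. If $x\preceq y$, every shortest path from $x$ to $y$ consists of up-edges. By (1), if $v\in\Omega$ lies in the closure of a wall with normal $a$, then $\mu=av$ has a *flow*:
$$\mu=\sum_eF_e(\delta_{e^+}-\delta_{e^-}),\qquad F_e\ge0,$$
where the sum is over up-edges.

Let $E(\mu)$ be the union of the supports of all flows for $\mu$. Averaging gives one flow whose support is exactly $E(\mu)$. Adding flows shows that
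$$E(c\mu+c'\mu')\supseteq E(\mu)\cup E(\mu')\qquad(c,c'>0).\tag{5}$$

**Lemma A1 (Hulls).** *Let $\Gamma$ be a wall with normal $a$. The set $E(av)$ is the same for all $v\in\Gamma$. The graph $H_\Gamma$ formed by these edges is connected and contains $\operatorname{supp}a$. It also contains $E(av')$ for every $v'\in\overline\Gamma\cap\Omega$.*

*Proof.* Let $v\in\Gamma$ and $v'\in\overline\Gamma\cap\Omega$. For small $\theta>0$ we have $v-\theta v'\in\Gamma$. So (5) gives $E(av)\supseteq E(av')$. This proves the first and last assertions.

Let $K$ be the vertex set of a component of $H_\Gamma$. For each $v\in\Gamma$, restrict a flow with full support to this component. We find that $av\mathbf 1_K$ has mass zero and has positive inner product with $f$. Thus $a\mathbf 1_K$ is non-zero and orthogonal to $\Gamma$.

Since $\Gamma$ spans $a^\perp$, the vector $a\mathbf 1_K$ is a multiple of $a$, and so equals $a$. Every component therefore contains $\operatorname{supp}a$, and there is only one. ∎

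We call $H_\Gamma$ the *hull* of $\Gamma$. For an up-edge $e$, define
$$P_e(h)=h_{e^+}-\alpha h_{e^-},\qquad N_e(h)=\beta h_{e^-}-h_{e^+}.$$
Both are non-negative on $C_\varepsilon$. We say that $h$ *falls* on $e$ if $P_e(h)=0$, and *rises* on $e$ if $N_e(h)=0$. The tent $g_t$ rises on edges of level below $t$ and falls on the other up-edges. We write $s_+=\max(s,0)$.

**Lemma A2 (Two-action certificate).** *Let $F$ be a flow for $\mu$, and let $g=(1-\theta)g_j+\theta g_{j+1}$ with $0\le\theta\le1$. Then $G_f$ maximises $\sum_{h\in M}\langle\mu,h/g\rangle_+$ over $M\in\mathcal T_\varepsilon$.*

*If $0<\theta<1$, each column of any maximiser either falls on all edges of $\operatorname{supp}F$ of level at least $j$, or rises on all those of level at most $j$.*

*Proof.* With $r_e=g_{e^+}/g_{e^-}$, we have
$$\langle\mu,h/g\rangle=\sum_e\frac{F_e}{g_{e^+}}\cdot\frac{(\beta-r_e)P_e(h)-(r_e-\alpha)N_e(h)}{\beta-\alpha}=P(h)-N(h),$$
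where $P$ and $N$ collect the terms in $P_e$ and $N_e$ respectively.

We have $r_e=\beta$ below level $j$, $r_e=\alpha$ above it, and $r_e\in[\alpha,\beta]$ at level $j$. So $P$ involves only levels at least $j$, and $N$ only levels at most $j$. All coefficients are non-negative. If $0<\theta<1$, they are positive on every edge of $\operatorname{supp}F$ in those ranges.

For any mechanism,
$$\sum_h\big(P(h)-N(h)\big)_+=P(\mathbf 1)-\sum_h\min\big(P(h),N(h)\big)\le P(\mathbf 1).$$
Every tent has $P=0$ or $N=0$, so $G_f$ attains equality. Any other maximiser must also have $P=0$ or $N=0$ on each column. ∎

We now choose $\varepsilon_0$. On each wall $\Gamma$, with $a=\ell_w-\ell_{w'}$, pick a point $v_\Gamma$. By homogeneity and the finiteness of the set of walls, there is $\varepsilon_0>0$ such that, for every wall,
$$U(v_\Gamma k)=\langle\ell_w,v_\Gamma k\rangle-\langle av_\Gamma,k\rangle_+\tag{6}$$
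whenever $k\in\Omega$ and $\max k/\min k\le e^{2\varepsilon_0\Delta}$. This choice does not depend on $f$.

For the rest of this subsection, $\varepsilon<\varepsilon_0$ and $M$ is universally $\ell$-optimal. We use twice the fact that $(\alpha^{|s_i-s_j|})_{i,j}$ is invertible for distinct reals $s_i$. Indeed, it is positive definite, because $e^{-\varepsilon|s|}$ has a positive Fourier transform.

**Lemma A3 (Local rigidity).** *$M$ and $G_f$ agree on every hull.*

*Proof.* Let $H=H_\Gamma$. As $H$ is connected, $f(H)$ is an integer interval $[m,m']$.

For $m\le j<m'$, take $g=(g_j+g_{j+1})/2$ and the prior proportional to $v_\Gamma/g$. Equation (6) applies with $k=h/g$ for every non-zero $h\in C_\varepsilon$. Its linear term has the same sum for every mechanism. So $M$ is a maximiser in Lem. A2, with $\mu=av_\Gamma$ and a flow supported on all of $H$.

Fix a column $h$ of $M$. Let $t$ be the least integer in $[m,m']$ such that $h$ falls on all edges of $H$ of level at least $t$. Such a $t$ exists, since the condition is vacuous at $m'$. If $t>m$, Lem. A2 with $j=t-1$ shows that $h$ rises on all the other edges of $H$. By connectedness, $h$ is proportional to $g_t$ on $H$.

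Thus both mechanisms express $\mathbf 1$ on $H$ as a combination of $g_m,\dots,g_{m'}$. These vectors are linearly independent on $H$, so the coefficients coincide. ∎

Lem. A3 used only priors at which two actions compete. The next two lemmas extend its conclusion to the utility at every prior.

**Lemma A4 (Interactions lie in hulls).** *Suppose that a set $S$ of two or three secrets is contained in no hull. Then $\big(\prod_{x\in S}\partial_x\big)U=0$ as a distribution on $\Omega$.*

*Proof.* For two secrets, this follows from (2) and $\operatorname{supp}a\subseteq H_\Gamma$. Now let $S=\{x,y,z\}$.

We claim that near any $v$ with $\dim Q(v)\le2$, the function $U$ is a linear function plus functions that each depend only on the coordinates in one hull. This is clear in dimensions zero and one.

Suppose that $Q(v)$ is a polygon. Each of its sides equals $Q(v')$ for points $v'$ arbitrarily close to $v$. So each side belongs to a wall $\Gamma_i$ with $v\in\overline{\Gamma_i}$. The vectors $\mu_i=a_iv$ lie in one plane. They lie in an open half of that plane, since $\langle\mu_i,f\rangle=\|\mu_i\|>0$. There are two cases.

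- *The sides have only two directions.* The polygon is then a parallelogram. Near $v$, the function $U$ is linear plus $\min(0,\langle a_1,\cdot\rangle)+\min(0,\langle a_2,\cdot\rangle)$, which has the claimed form.
- *The sides have at least three directions.* Among three pairwise non-proportional vectors in an open half-plane, one is a positive combination of the others. Say $\mu_3=c\mu_1+c'\mu_2$. By (5) and Lem. A1, $H_{\Gamma_3}$ contains $E(\mu_1)\cup E(\mu_2)$, and hence the supports of $a_1$ and $a_2$. These two vectors span the directions of the polygon. So near $v$, the function $U$ is linear plus a function of the coordinates in $H_{\Gamma_3}$.

This proves the claim. It follows that $\partial_x\partial_y\partial_zU$ is supported where $\dim Q(v)\ge3$. That set lies in finitely many subspaces of dimension $n-3$.

On the other hand, (2) gives
$$\partial_x\partial_y\partial_zU=-\sum_\Gamma a_xa_y\,\partial_z\nu_\Gamma.$$
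Whenever $a_xa_y\ne0$ we have $a_z=0$, since otherwise $S\subseteq H_\Gamma$. The $z$-direction is then tangent to $\Gamma$. By the divergence theorem on $\Gamma$, the distribution $\partial_z\nu_\Gamma$ is a linear combination of the $(n-2)$-dimensional surface measures on the facets of $\Gamma$.

Hence $\partial_x\partial_y\partial_zU$ is a signed measure that is absolutely continuous with respect to $(n-2)$-dimensional Hausdorff measure. Its support is null for that measure, so it is zero. ∎

**Lemma A5 (Triples suffice).** *If $M$ and $G_f$ agree on every subset of $K$ of size two or three, then they agree on $K$.*

*Proof.* By agreement on pairs, secrets in $K$ with the same value of $f$ have identical rows. We may therefore assume that $K=\{x_0,\dots,x_k\}$ has distinct values $f_0<\dots<f_k$. The case $k=0$ is trivial.

Fix a column $h$ of $M$. On $\{x_{i-1},x_i\}$ it is proportional to a tent with peak $t_i\in[f_{i-1},f_i]$. This peak is unique, because
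$$h_{x_i}/h_{x_{i-1}}=\beta^{\,2t_i-f_{i-1}-f_i}.$$
On $\{x_{i-1},x_i,x_{i+1}\}$ the column is also proportional to a tent. So $t_i<f_i$ implies $t_{i+1}=f_i$.

Let $i$ be the first index with $t_i<f_i$. All earlier ratios are as large as possible. By induction, all later ratios are as small as possible. Therefore $h$ is proportional to $g_{t_i}$ on $K$. If there is no such index, $h$ is proportional to $g_{f_k}$.

It remains to compare the total coefficient of each tent in $M$ and in $G_f$. If $f_{i-1}<t<f_i$, no other tent has the same ratio as $g_t$ on $\{x_{i-1},x_i\}$. Agreement on this pair therefore gives equal coefficients for $g_t$. The coefficients of the remaining tents $g_{f_0},\dots,g_{f_k}$ are then determined by the row sums, since these tents are linearly independent on $K$. ∎

**Proof of Thm. 3.** For $K\subseteq\mathcal X$, define
$$U_K(v)=\sum_{J\subseteq K}(-1)^{|K\setminus J|}\,U(v\mathbf 1_J).$$
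Möbius inversion gives $U=\sum_KU_K$. Each $U_K$ is homogeneous of degree one and depends only on the coordinates in $K$.

Suppose that $K$ has a subset $S$ of size two or three that lies in no hull. By Lem. A4, every mixed finite difference of $U$ in the coordinates of $S$ vanishes on $\Omega$. By continuity, it also vanishes on $\overline\Omega$. Since $U_K$ is a signed sum of such differences, $U_K=0$.

For every other $K$, Lem. A3 and Lem. A5 show that $M$ and $G_f$ agree on $K$. By homogeneity,
$$\sum_{h\in M}U_K(\pi h)=\sum_{h\in G_f}U_K(\pi h)$$
for every prior $\pi$. Summing over $K$ gives $U[\pi,M]=U[\pi,G_f]$. So $G_f$ is universally $\ell$-optimal. ∎

### C. Results supporting §IV-C

The negative part of Thm. 4 follows from Thm. 2. For the positive part, fix a potential $f$ and any $\varepsilon>0$. We again assume that there are walls.

**Proof of Thm. 4(a).** Orient each edge in the direction in which $f$ increases, choosing arbitrarily if $f$ is constant on it. Let $S_e$ be the side of $e$ that contains its head $e^+$. If $x\preceq y$, the path from $x$ to $y$ follows the orientation. So $\mathbf 1_{S_e}$ is increasing.

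The cone $C_\varepsilon$ is defined by the edge constraints
$$e^{-\varepsilon d_e}h_{e^-}\le h_{e^+}\le e^{\varepsilon d_e}h_{e^-},$$
where $d_e$ is the length of $e$. For a set $\sigma$ of edges, let $h_\sigma$ be a positive vector that attains the upper bound on $\sigma$ and the lower bound elsewhere.

*Step 1: each non-zero $h\in C_\varepsilon$ is a unique positive combination of vectors $h_\sigma$ indexed by a chain of sets.*

Let $\sigma$ be the set of edges on which $h$ attains the upper bound. Subtract the largest multiple of $h_\sigma$ that leaves the remainder in $C_\varepsilon$. The remainder is either zero or attains the upper bound on a strictly larger set. Repeating this proves existence.

In any representation by a chain, the smallest set must be this same $\sigma$. Its coefficient must be maximal, because the remainder is zero or attains an upper bound outside $\sigma$. Induction proves uniqueness.

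The maximal chains therefore triangulate $C_\varepsilon$. Let $M^*$ be the mechanism given by the chain representation of $\mathbf 1$. It does not depend on the prior. Let $\hat u$ be the function that is linear on each cone of the triangulation and equals $u$ at each $h_\sigma$. Concavity and homogeneity give $\hat u\le u$.

*Step 2: $\hat u$ is convex.*

It suffices to check convexity across each facet shared by two maximal cones. Their chains differ only by passing through $\sigma\cup\{e\}$ or through $\sigma\cup\{e'\}$.

Deleting $e$ and $e'$ leaves a middle component, a component $Y$ beyond $e$, and a component $Y'$ beyond $e'$. Put $k=h_\sigma$. Up to positive scaling, the vectors for $\sigma\cup\{e\}$, $\sigma\cup\{e'\}$ and $\sigma\cup\{e,e'\}$ are
$$k+kp,\qquad k+kq,\qquad k+kp+kq.$$
Here $p=c\mathbf 1_Y$, with $c>0$ if $Y=S_e$ and $-1<c<0$ otherwise. Thus $p$ is increasing. The same holds for $q=c'\mathbf 1_{Y'}$.

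At $h=k+skp+tkq$ with $s,t\in[0,1]$, the directions $kp$ and $kq$ are positive multiples of $hp$ and $hq$. Integrating Lem. 1 over this square gives
$$u(k)+u(k+kp+kq)\le u(k+kp)+u(k+kq).$$
The two vectors on the left lie in the shared facet. This is therefore the required convexity condition.

*Step 3.* A convex homogeneous function is subadditive. So every mechanism $M$ satisfies
$$\sum_{h\in M}u(h)\ge\sum_{h\in M}\hat u(h)\ge\hat u(\mathbf 1)=\sum_{h\in M^*}u(h).$$
Hence $M^*$ is universally optimal. ∎

**Proof of Thm. 4(b).** We may take $f$ to have values $0$ and $1$, on sets $A$ and $B$. The vectors $-\delta_x$ for $x\in A$, and $\delta_y$ for $y\in B$, are increasing. By Lem. 1, $\partial_x\partial_{x'}u\le0$ whenever $x$ and $x'$ lie on the same side.

Write $[s,t]=s\mathbf 1_A+t\mathbf 1_B$. Define a linear functional $\lambda$ by
$$\lambda_x=\frac1{\beta-\alpha}\int_\alpha^\beta\partial_xu([s,1])\,ds\quad(x\in A),\qquad \lambda_y=\frac1{\beta-\alpha}\int_\alpha^\beta\partial_yu([1,s])\,ds\quad(y\in B).$$
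Using homogeneity, we obtain
$$\lambda(\mathbf 1_A)=\frac{u([\beta,1])-u([\alpha,1])}{\beta-\alpha},\qquad\lambda(\mathbf 1_B)=\frac{\beta u([\alpha,1])-\alpha u([\beta,1])}{\beta-\alpha}.$$
So $\lambda=u$ at $[\alpha,1]$ and $[\beta,1]$, which are proportional to the columns of $G_f$. It remains to show that $\lambda\le u$ on $C_\varepsilon$.

Enlarge $C_\varepsilon$ by keeping only the constraints between $A$ and $B$. By concavity, it suffices to check the extreme rays of the larger cone. On such a ray the tight constraints form a connected graph, since otherwise one component could be rescaled in both directions.

After scaling, $\log_\beta h$ is therefore an odd integer on $A$ and an even integer on $B$, and all differences between the sides are $\pm1$. So $h$ is constant on one side. By symmetry we may take $h=[\alpha,1]+(\beta-\alpha)\mathbf 1_S$ with $S\subseteq A$. Then
$$u(h)-u([\alpha,1])=\int_\alpha^\beta\sum_{x\in S}\partial_xu\big(\alpha\mathbf 1_{A\setminus S}+s\mathbf 1_S+\mathbf 1_B\big)\,ds\ge(\beta-\alpha)\lambda(\mathbf 1_S),$$
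because $\partial_xu$ is non-increasing in the coordinates of $A$. Thus $u(h)\ge\lambda(h)$.

Every mechanism therefore has $\sum_hu(h)\ge\lambda(\mathbf 1)$, and $G_f$ attains equality. ∎

**Proof of Thm. 4(c) and Prop. 6(c).** The only wall is $a^\perp\cap\Omega$. Put $A=\{a<0\}$ and $B=\{a>0\}$. The closure of the set of ties is the cone generated by $\delta_y-\delta_x$ with $x\in A$ and $y\in B$. So, up to sign, the potentials are the 1-Lipschitz functions with $f(y)-f(x)=d(x,y)$ on $A\times B$.

These equations are solvable exactly when (3) holds. By the triangle inequality, any solution is 1-Lipschitz on $A\cup B$, and it extends to a 1-Lipschitz function on $\mathcal X$. This proves Prop. 6(c).

Now take an integer potential and a prior $\pi\in\Omega$. Suppose that $\langle a,\pi g\rangle=0$ for a convex combination $g$ of two consecutive tents. Then Lem. A2, with $\mu=a\pi g$, shows that $G_f$ is optimal for $\pi$.

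Otherwise $\langle a,\pi g_t\rangle$ has the same strict sign for all $t$. Suppose that it is positive, and put $g=g_{\min f}$. For non-zero $h\in C_\varepsilon$, the quotient $h/g$ is increasing. So there is $c>0$ with $h/g\le c$ on $A$ and $h/g\ge c$ on $B$. It follows that
$$\langle a,\pi h\rangle\ge c\langle a,\pi g\rangle>0.$$
The same action is then best after every output, and all mechanisms have equal loss. The negative case is symmetric, using $g_{\max f}$. Continuity extends optimality to all priors. ∎

**Proof of Prop. 6(a) and (b).** On a tree, $\|\mu\|=\sum_ed_e|\mu(S_e)|$. We claim that $\ell$ is aligned exactly when the edges can be oriented, and the normals signed, so that $\mu(S_e)\ge0$ for all ties and edges. Necessity follows from the first paragraph of the proof of Thm. 4(a). For sufficiency, let $f$ increase by $d_e$ along each oriented edge. This condition does not involve the lengths.

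To test it, find the walls by linear programming over pairs of actions. For each wall and edge, linear programming also determines which signs $\langle av,\mathbf 1_{S_e}\rangle$ takes on the wall. If it takes both, the loss is not aligned. If it takes exactly one, we obtain a parity equation between the sign of the normal and the orientation of the edge. The resulting system can be solved in polynomial time.

Part (b) is (1) applied to a potential with values $0$ and $1$. ∎

**Proof of Cor. 5.** Write $s_j=\sum_{x\le j}\mu_x$. Then $\|\mu\|=\sum_j|s_j|$ and $\langle\mu,\mathrm{id}\rangle=-\sum_js_j$. So the stated condition says exactly that the identity is a potential.

If it holds, orient the path from left to right. The tents form a chain, so the mechanism $M^*$ of Thm. 4(a) is the Geometric mechanism.

Conversely, suppose that the Geometric mechanism is universally optimal for every $\varepsilon$. In the proof of Thm. 2, take $x_0=0$. The first column gives mass $1/(1+\alpha)\ge1/2$ to the function $-\mathrm{id}$. This function therefore lies in the support of every limiting measure. By (4) it is a potential, and so is the identity. ∎
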